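# NORM CONVERGENCE IN MOMENT PROBLEMS WITHOUT STRONG ROTUNDITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Lewis showed that a strongly rotund function can be neither finite on the positive cone of $L_1[0,1]$ nor densely defined on $L_\infty[0,1]$. We ask whether other convex objective functions can supply the missing convergence. For a fixed sequence of exactly known algebraic or trigonometric moments, in any dimension, they can. There is one strictly convex objective whose estimates exist, converge in $L_1$ for every density, converge uniformly for every continuous density, and are eventually exact on a uniformly dense set of bounded densities. The last property fails for every strongly rotund function on $L_1$. In this setting, estimates come from a strictly convex objective exactly when they fit the data, have moments depending continuously on the data, and are unchanged by a new moment that confirms them. On a Banach space with a given linearly independent, separating sequence of moment functionals, convergence everywhere is achievable exactly when the space is separable and the functionals span a norming subspace. Convergence on a dense set is achievable exactly when some densely spanning set is compact in the topology of the moments.

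**Key words.** moment problem, strongly rotund, Kadec property, maximum entropy method, inverse optimization, superresolution

**AMS subject classifications.** primary 46B20, 90C48; secondary 44A60, 54C65

## 1. Introduction

Let $\bar x$ be an unknown element of a convex subset $C$ of a Banach space $X$, and let $a_1,a_2,\ldots\in X^*$ separate the points of $X$. Given $n$ moments of $\bar x$, one estimates it by solving

$$(P_n)\qquad \inf\{f(x)\mid x\in C,\ \langle a_i,x\rangle=\langle a_i,\bar x\rangle \text{ for } i=1,\ldots,n\}.$$

Borwein and Lewis [4] call $f$ *strongly rotund* if it is strictly convex on its domain, has weakly compact level sets, and has the *Kadec property*: $x_n\to x$ weakly and $f(x_n)\to f(x)<+\infty$ together imply norm convergence. For such $f$ and closed $C$, the estimates converge in norm whenever $f(\bar x)$ is finite.

They also found how far this method reaches. An everywhere finite strongly rotund function exists only on a reflexive space, and a densely defined one only on a weakly compactly generated (WCG) space. They note two goals that their method therefore cannot attain: $L_1$ convergence for every integrable density, and $L_\infty$ convergence for even a dense set of bounded densities. Our question is whether *any* strictly convex objective function attains them.

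We show that a single function attains both, for algebraic and trigonometric moments and for the more general systems described in §2 (Theorem 4.6). Convergence in $L_\infty$ nevertheless always fails outside a meagre set. For a strongly rotund function on $L_1$ it fails outside a nowhere dense set. The Kadec property is responsible: the other two parts of strong rotundity are compatible with exact recovery on a dense set (§5).

The method is to construct the estimates first and the objective afterwards. Section 2 describes which sequences of estimates come from a strictly convex function. Section 3 deduces that such a function can match the convergence of any estimation rule that fits the data continuously (with bounded estimates, in the case of densities). Section 4 gives the conditions that replace reflexivity and the WCG property when $C=X$. Our objective functions depend on the sequence $(a_i)$, the moments must be known exactly, and we make no claim of computational efficiency.

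The $L_1$ convergence theorems for entropies in [2], [4], and [13] assume finite entropy. Uniform convergence for smooth, strictly positive densities is proved in [2], and strong rotundity for vector-valued integrands is studied in [5]. Exact recovery from finitely many moments is known for special classes, such as indicator functions of finite unions of intervals and finitely supported measures [6], [10], [12]. These classes are nonseparable but nowhere dense.

On separable spaces, the norming condition of Theorem 4.1 is the classical criterion for regularizability [14]. Under it, a Kadec–Klee renorming [8] makes nearly optimal solutions converge, but does not by itself give attainment. Section 2 extends to infinitely many nested problems an idea of Baes, Diehl, and Necoara [1], who realized continuous finite-dimensional maps as solution maps of parametric convex programs. For axiomatic characterizations of particular objectives in finite dimensions, see [7].

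## 2. Estimates arising from convex functions

We work throughout in one of two settings.

**(U)** *Unconstrained problems.* $X$ is a real Banach space, the functionals $a_i\in X^*$ are linearly independent and separate points, and $C:=Z:=X$.

**(D)** *Densities.* $\mu$ is a Borel probability measure on a compact metric space $S$. The functions $a_1=1,a_2,\ldots$ are continuous, and their span is uniformly dense in the continuous functions. They are also *pseudo-Haar* [3], that is, linearly independent on every set of positive measure. We put $X:=L_1(S,\mu)$, $Z:=L_\infty(S,\mu)$, and $C:=\{x\in X\mid x\ge0,\ x\neq0\}$.

Setting (D) includes the monomials on $[0,1]^d$ and the real trigonometric system on the $d$-torus. In (D) there are no atoms, since $a_1$ and $a_2$ would be dependent on an atom.

In both settings, let $C_0:=C\cap Z$ and $E:=\operatorname{span}\{a_i\}$. Let $\tau:=\sigma(X,E)$ be the metrizable, locally convex topology of convergence of all moments. We write $\|\cdot\|$ for the norm of $X$ and $|\cdot|$ for the Euclidean norm. The formula

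$$|x|_E:=\sup\{\langle a,x\rangle\mid a\in E,\ \|a\|_*\le1\}$$

defines a $\tau$-lower semicontinuous norm with $|x|_E\le\|x\|\le\|x\|_Z$. We call $E$ *norming* if $|\cdot|_E$ is equivalent to $\|\cdot\|$. Finally, put

$$A_nx:=(\langle a_1,x\rangle,\ldots,\langle a_n,x\rangle),\qquad D_n:=A_nC.$$

LEMMA 2.1. *The set $D_n$ is open and convex, and $D_n=A_nC_0$.*

*Proof.* In (U), $D_n=\mathbb R^n$. In (D), any $x\in C$ is bounded away from zero on some set of positive measure. By the pseudo-Haar property, $A_n$ maps the bounded functions supported on that set onto $\mathbb R^n$, so $A_nx$ is interior to $D_n$. Truncation shows that the convex set $A_nC_0$ is dense in the open set $D_n$, and hence equals it. □

Call $f:C\to\mathbb R$ *admissible* if it is strictly convex and $(P_n)$ has a solution for every $n$ and every $\bar x\in C$. We denote that unique solution by $\sigma_n(A_n\bar x)$. A *Lipschitz admissible* function is a convex Lipschitz function on $X$ whose restriction to $C$ is admissible.

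A *rule* is a sequence of $\tau$-continuous maps $\rho_n:D_n\to C$ with $A_n\rho_n(t)=t$. Its *estimates* of $x$ are the points $\rho_n(A_nx)$, and they *terminate* if they equal $x$ for all large $n$. A rule is *nested* if

$$\rho_{n+1}(A_{n+1}\rho_n(t))=\rho_n(t)\quad\text{for all } n \text{ and } t\in D_n.$$

It is *tame* if $\langle a_i,\rho_n(t)\rangle/(1+|t|)$ is bounded on $D_n$ for each $i$ and $n$. In (D) every rule is tame, because $|\langle a_i,x\rangle|\le\|a_i\|_\infty\langle a_1,x\rangle$ for $x\ge0$.

LEMMA 2.2. *The solution maps $\sigma_n$ of an admissible function form a nested rule.*

*Proof.* Only continuity needs proof. Fix $k>n$ and write points of $D_k$ as $(t,u)$, with $t\in D_n$. The value function $V:=f\circ\sigma_k$ is convex on the open set $D_k$, and so is continuous. If $A_k\sigma_n(t)=(t,u(t))$, then $u(t)$ is the unique minimizer of $V(t,\cdot)$.

Fix $t_0$ and a small $r>0$. On the sphere $|u-u(t_0)|=r$, the inequality $V(t,u)>V(t,u(t_0))$ holds for $t=t_0$, and hence for all $t$ near $t_0$. For such $t$, convexity gives $|u(t)-u(t_0)|<r$. □

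The converse rests on a finite-dimensional construction (cf. [1]).

LEMMA 2.3. *Suppose $V:\mathbb R^n\to\mathbb R$ is convex and Lipschitz, and strictly convex on a nonempty open convex set $D$. Suppose $\psi:D\to\mathbb R$ is continuous and $\psi(t)/(1+|t|)$ is bounded. Then there is a convex Lipschitz function $W$ on $\mathbb R^{n+1}$, strictly convex on $D\times\mathbb R$, such that $W(t,u)\ge V(t)$ everywhere, with equality on the graph of $\psi$.*

*Proof.* Take $(t_0,u_0)\in D\times\mathbb R$ off the graph, and $u_1$ strictly between $u_0$ and $\psi(t_0)$. For the appropriate sign and a small $\kappa\in(0,1]$, the strictly convex function

$$q(t,u):=\pm(u-u_1)+\kappa\sqrt{1+|t|^2+u^2}$$

is positive at $(t_0,u_0)$ and negative at $(t_0,\psi(t_0))$. Thus $q(t,\psi(t))<0$ on some closed ball $B\subset D$ centred at $t_0$, while $q(t,\psi(t))\le c|t-t_0|$ on $D\setminus B$ for some $c$.

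Let $\ell$ be an affine minorant of $V$ with $\ell(t_0)=V(t_0)$. By strict convexity, $V-\ell$ is positive on the boundary of $B$. Hence $V(t)-\ell(t)\ge c'|t-t_0|$ outside $B$, for some $c'>0$. For small $\delta\in(0,1]$, the strictly convex function $h(t,u):=\ell(t)+\delta q(t,u)$ is therefore at most $V(t)$ on the graph, and exceeds $V(t)$ near $(t_0,u_0)$.

By the Lindelöf property, we can choose such functions $h_1,h_2,\ldots$ so that every point of $D\times\mathbb R$ off the graph satisfies $h_k(t,u)>V(t)$ for some $k$. They have a common Lipschitz constant. Choose $w_k>0$ with $\sum w_k=1$ and $\sum w_k|h_k(0,0)|<\infty$, and put

$$W(t,u):=\sum_k w_k\max\{V(t),h_k(t,u)\}.$$

It remains to show that $W$ is not affine on any nondegenerate open segment in $D\times\mathbb R$. If the segment contains a point off the graph, one summand is strictly convex near that point. Otherwise $t$ varies along the segment, and $W(t,u)=V(t)$ there. □

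THEOREM 2.4. *Every tame nested rule consists of the solution maps of a Lipschitz admissible function. In particular, in setting* (D), *a sequence of maps $D_n\to C$ consists of the solution maps of an admissible function if and only if it is a nested rule.*

*Proof.* Let $(\rho_n)$ be a tame nested rule. Start with $V_1(t):=\sqrt{1+t^2}$. Given $V_n$, apply Lemma 2.3 on $D_n$ with $\psi_n(t):=\langle a_{n+1},\rho_n(t)\rangle$ to obtain $W_n$, and put

$$V_{n+1}(t,u):=(1-\theta_n)V_n(t)+\theta_nW_n(t,u),\qquad 0<\theta_n\le2^{-n}.$$

This function is convex and Lipschitz, and strictly convex on $D_{n+1}\subset D_n\times\mathbb R$. Write $f_n:=V_n\circ A_n$. Take $\theta_n$ so small that the Lipschitz constant of $f_{n+1}-f_n$ and its value at $0$ are at most $2^{-n}$. Then $f_n$ increases to a convex Lipschitz function $f$ on $X$.

For each $n$, the function $f-\prod_{k\ge n}(1-\theta_k)f_n$ is convex, and the product is positive. Any two points of $C$ are separated by some $A_n$, so $f$ is strictly convex on $C$.

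Let $x=\rho_n(t)$. Nestedness gives $x=\rho_k(A_kx)$ for all $k\ge n$. Thus $A_{k+1}x$ lies on the graph of $\psi_k$, so $f_{k+1}(x)=f_k(x)$. It follows that $f(x)=V_n(t)=f_n(z)\le f(z)$ whenever $A_nz=t$. The last assertion now follows from Lemma 2.2. □

## 3. Norm convergence

We next remove the requirement of nestedness, and then construct rules that converge. An *intermediate space* is a Banach space $Y$ with continuous inclusions $Z\subset Y\subset X$. The first lemma adjusts a point whose moments are nearly correct.

LEMMA 3.1. *For each $n$ there are an open set $O_n\subset D_n\times D_n$ containing the diagonal and continuous maps $\lambda:O_n\to[0,2^{-n}]$ and $v:O_n\to Z$, both zero on the diagonal, with $\|v\|_Z\le2^{-n}$ and the following property. If $z\in C_0$ and $(A_nz,t)\in O_n$, then*

$$T_n(z,t):=(1-\lambda(A_nz,t))z+v(A_nz,t)$$

*lies in $C_0$ and satisfies $A_nT_n(z,t)=t$.*

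*Proof.* Each point of $D_n$ is interior to a simplex whose vertices lift to $C_0$. This gives local affine right inverses of $A_n$. A partition of unity combines them into a $\|\cdot\|_Z$-continuous right inverse $w:D_n\to C_0$.

For $s,t\in D_n$, put $\lambda:=|t-s|^{1/2}$ and $t^*:=s+(t-s)/\lambda$, with $t^*:=s$ when $t=s$. Both depend continuously on $(s,t)$, and $(1-\lambda)s+\lambda t^*=t$. Let $O_n$ be the set where $t^*\in D_n$, $\lambda<2^{-n}$, and $\lambda\|w(t^*)\|_Z<2^{-n}$, and put $v:=\lambda w(t^*)$. □

THEOREM 3.2. *Let $(\rho_n)$ be any rule with values in $C_0$. There is a Lipschitz admissible function $f$, all of whose estimates lie in $C_0$, such that the following hold for every $x\in C$.*

(i) *If $\rho_n(A_nx)\to x$ in an intermediate space $Y$, then the estimates of $x$ given by $f$ converge to $x$ in $Y$.*

(ii) *If the estimates $\rho_n(A_nx)$ terminate, then so do those given by $f$.*

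*Proof.* We may assume that the rule is tame. Indeed, in (U) we can replace $\rho_n$ by $\theta\rho_n+(1-\theta)L_n$. Here $L_n$ is a linear right inverse of $A_n$, and $\theta$ is continuous, compactly supported, and equal to $1$ on $\{A_nx\mid\|x\|\le n\}$. This changes only finitely many estimates of each $x$.

By Theorem 2.4, it suffices to construct a tame nested rule $(\sigma_n)$, with values in $C_0$, that satisfies (i) and (ii). Put $\sigma_1:=\rho_1$ and suppose $\sigma_n$ has been defined. For $s\in D_{n+1}$, let $z(s):=\sigma_n(s_1,\ldots,s_n)$. The sets

$$G:=\{s\mid A_{n+1}z(s)=s\},\qquad N:=\{s\mid z(s)=\rho_{n+1}(s)\}$$

are closed in $D_{n+1}$, and $N\subset G$. Let $U$ consist of those $s$ for which $(A_{n+1}z(s),s)\in O_{n+1}$ and the corresponding $\lambda$ and $v$ satisfy

$$\lambda+\|v\|_Z<2^{-n}|z(s)-\rho_{n+1}(s)|_E. \tag{3.3}$$

By lower semicontinuity $U$ is open, and it contains $G\setminus N$. Choose a continuous $\chi:D_{n+1}\setminus N\to[0,1]$ that equals $1$ on $G\setminus N$ and has relative support in $U$. Extend it by zero on $N$, and define

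$$\sigma_{n+1}(s):=\chi(s)T_{n+1}(z(s),s)+(1-\chi(s))\rho_{n+1}(s),$$

omitting the first term outside $U$.

This map is $\tau$-continuous off $N$. It is also $\tau$-continuous at points of $N$, where the two points being averaged have the same limit. It takes values in $C_0$, fits the data, and inherits tameness. It agrees with $z$ on $G$, which gives nestedness.

Fix $x$ and put $e_n:=\sigma_n(A_nx)-x$, so that $A_ne_n=0$. Write $\chi_n,\lambda_n,v_n$ for the quantities above at $s=A_{n+1}x$, taking $\lambda_n=0$ and $v_n=0$ if $\chi_n=0$. Then

$$e_{n+1}=\chi_n\big((1-\lambda_n)e_n+v_n-\lambda_nx\big)+(1-\chi_n)\big(\rho_{n+1}(A_{n+1}x)-x\big). \tag{3.4}$$

(i) Put $\alpha_n:=\chi_n(1-\lambda_n)$ and $d_n:=\|\rho_{n+1}(A_{n+1}x)-x\|_Y$. For some constant $c$, (3.4) gives

$$\|e_{n+1}-\alpha_ne_n\|_Y\le(1-\alpha_n)d_n+c2^{-n}.$$

Hence, for $n>k$,

$$\|e_n\|_Y\le\alpha_k\cdots\alpha_{n-1}\|e_k\|_Y+\sup_{j\ge k}d_j+c2^{1-k}.$$

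Thus $(e_n)$ is bounded in $Y$, and it tends to zero if $\sum(1-\alpha_n)=\infty$. If this sum is finite, then so is $\sum\|e_{n+1}-e_n\|_Y$, and $(e_n)$ converges in $Y$. All moments of the limit vanish, so the limit is zero.

(ii) By nestedness it suffices to find one $n$ with $e_n=0$. Suppose there is none. For large $n$ the last term of (3.4) vanishes, so $\chi_n>0$ and $e_{n+1}=\chi_n(e_n+c_n)$, where $c_n:=v_n-\lambda_nx-\lambda_ne_n$. By (3.3),

$$|c_n|_E\le(2+\|x\|)2^{-n}|e_n|_E.$$

The vectors $u_n:=e_n/|e_n|_E$ therefore satisfy $|u_{n+1}-u_n|_E=O(2^{-n})$. But $u_k\to0$ in $\tau$, so

$$1=|u_n|_E\le\liminf_k|u_n-u_k|_E=O(2^{-n}),$$

which is impossible. □

Call a set *identifiable* if it is a $\tau$-compact subset of $C_0$ on which some $A_k$ is one-to-one. The next construction lists countably many hypotheses about $\bar x$ and gives priority to the earliest ones that the data have not refuted. It is a continuous version of identification by enumeration [11].

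THEOREM 3.5. *Let $K_1,K_2,\ldots$ be $\tau$-closed subsets of $X$, some listed as convex sets and the rest as identifiable sets. For finite $I\subset\mathbb N$, put $K_I:=C_0\cap\bigcap_{i\in I}K_i$, and suppose that*

$$C\cap\bigcap_{i\in I}K_i\ \subset\ \tau\text{-}\mathrm{cl}\,K_I\quad\text{for every finite } I. \tag{3.6}$$

*Then there is a Lipschitz admissible function whose estimates lie in $C_0$ and have the following properties.*

(i) *They terminate at every point of every listed identifiable set.*

(ii) *They converge to $x\in C$ in an intermediate space $Y$ whenever $x$ lies in listed convex subsets of $Y$ of arbitrarily small $Y$-diameter.*

*Proof.* By Theorem 3.2, we need only find a rule with these properties. After inserting copies of $X$ into the list, we may assume that $A_j$ is one-to-one on each identifiable $K_j$.

Fix $n$. For $t\in D_n$, let $I(t)$ maximize $\sum_{i\in I}2^{-i}$ among the sets $I\subset\{1,\ldots,n\}$ with $t\in\mathrm{cl}\,A_nK_I$. The empty set always qualifies. We define a $\tau$-continuous map $z_t:D_n\to C_0$, with $(A_nz_t(t),t)\in O_n$, as follows.

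If $I(t)$ contains no index of an identifiable set, let $z_t$ be constant, equal to a point of $K_{I(t)}$ whose moments are sufficiently close to $t$.

Otherwise let $i$ be the first such index, and put $L:=K_{I(t)\cap[1,i]}$. Then $L$ is $\tau$-compact, $A_n$ is one-to-one on $L$, and $t\in A_nL$. Dugundji's theorem [9] states that a continuous map from a closed subset of a metric space into a locally convex space has a continuous extension with values in the convex hull of its range. Let $z_t:D_n\to\operatorname{conv}L$ be such an extension of $(A_n|_L)^{-1}$.

Choose an open neighbourhood $U_t\subset D_n$ of $t$, of diameter at most $1/n$, such that $(A_nz_t(s),s)\in O_n$ for $s\in U_t$. Shrink it so that it misses each of the finitely many sets $\mathrm{cl}\,A_nK_I$, $I\subset\{1,\ldots,n\}$, that does not contain $t$. Define $\rho_n$ by combining the maps $s\mapsto T_n(z_t(s),s)$ with a locally finite partition of unity subordinate to the sets $U_t$. This gives a rule with values in $C_0$.

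Now fix $x\in C$ and an index $j$, and put $J:=\{i\mid x\in K_i\}$. We claim that for all large $n$,

$$I(t)\cap[1,j]=J\cap[1,j]\quad\text{whenever } A_nx\in U_t. \tag{3.7}$$

If $i\le j$ and $x\notin K_i$, then $\tau$-closedness gives $k$ and $\eta>0$ with $|A_kz-A_kx|\ge\eta$ for all $z\in K_i$. Hence $i\notin I(t)$ once $n\ge k$ and $1/n<\eta$. This proves the inclusion $\subset$.

By (3.6), the set $\mathrm{cl}\,A_nK_{J\cap[1,n]}$ contains $A_nx$. By the choice of $U_t$ it also contains $t$, so $J\cap[1,n]$ competes in the definition of $I(t)$. If the inclusion were strict, this competitor would have the larger sum, because $\sum_{j<i\le n}2^{-i}<2^{-j}$. This proves (3.7).

Suppose $x$ lies in a listed identifiable set, and let $K_j$ be the first one. For large $n$, (3.7) shows that every relevant set $L$ contains $x$. Then $z_t(A_nx)=x$, so $\rho_n(A_nx)=x$. This proves (i).

For (ii), we may suppose that $x$ lies in no listed identifiable set. Let $K_j\subset Y$ be a listed convex set containing $x$. For large $n$, (3.7) shows that every relevant $z_t$ takes values in $K_j$. By Lemma 3.1,

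$$\|\rho_n(A_nx)-x\|_Y\le\operatorname{diam}_YK_j+O(2^{-n}),$$

and (ii) follows. □

*Note.* Condition (3.6) always holds in setting (U). In (D) it holds if every listed set is identifiable or equal to $X$.

## 4. Existence of objective functions

Our first characterization is the counterpart of Corollary 4.3 in [4], where the condition is reflexivity.

THEOREM 4.1. *In setting* (U), *some admissible function has estimates converging in norm to every $x\in X$ if and only if $X$ is separable and $E$ is norming. The function may then be chosen Lipschitz.*

*Proof.* For sufficiency, apply Theorem 3.5 to the closed $|\cdot|_E$-balls with radii $1/k$ and centres in a countable dense set.

Conversely, suppose that $R_nx:=\sigma_n(A_nx)\to x$ for every $x$. Choose $u_i\in X$ with $A_iu_i=(0,\ldots,0,1)$, and $\delta_i>0$ with $\delta_i\|u_i\|\le2^{-i}$. Let $Q$ be the closed additive group of all $x$ such that $\langle a_i,x\rangle\in\delta_i\mathbb Z$ for every $i$. If $x$ satisfies these conditions for $i\le m$, we can successively add multiples of $u_{m+1},u_{m+2},\ldots$ to obtain

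$$x'\in Q\quad\text{with}\quad A_mx'=A_mx,\qquad\|x'-x\|\le2^{-m}. \tag{4.2}$$

Each $R_n$ takes countably many values on $Q$, so $Q$ is separable. By (4.2) with $m=0$, the set $\bigcup_kk^{-1}Q$ is dense in $X$. Thus $X$ is separable.

Each $R_n$ is also locally constant on $Q$. Hence the sets

$$F_N:=\{x\in Q\mid\|R_nx-R_Nx\|\le1\text{ for all } n\ge N\}$$

are closed, and they cover $Q$. By the Baire category theorem, some $F_N$ contains $\{x\in Q\mid\|x-x_0\|\le3r\}$, with $x_0\in Q$ and $r>0$. Fix $m\ge N$ with $2^{-m}\le r$.

Suppose $A_my=0$ and $|y|_E<r$. By (4.2), there is $h$ with $A_mh=0$, $\|h\|\le r$, and $y':=y+h\in Q$. For each $k\ge m$, the Hahn–Banach theorem gives $z_k$ with $A_kz_k=A_ky$ and $\|z_k\|<r$. Applying (4.2) to $z_k+h$, we find $z_k'\in Q$ with $A_kz_k'=A_ky'$ and $\|z'_k\|\le3r$. Therefore

$$\|R_k(x_0+y')-R_Nx_0\|=\|R_k(x_0+z_k')-R_N(x_0+z_k')\|\le1.$$

Letting $k\to\infty$ and using $\|x_0-R_Nx_0\|\le1$, we obtain $\|y'\|\le2$, so $\|y\|\le2+r$.

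Thus the two norms are equivalent on $\ker A_m$. For general $x$, let $L_m$ be a linear right inverse of $A_m$. Then $x-L_mA_mx\in\ker A_m$, and $\|L_mA_mx\|$ is bounded by a constant multiple of $|x|_E$. So the norms are equivalent on $X$. □

The sets that can be recovered exactly also have a simple description.

THEOREM 4.3. *In either setting, let $M\subset C_0$. Some admissible function has estimates terminating at every point of $M$ if and only if $M$ is contained in a countable union of identifiable sets. The function may then be chosen Lipschitz.*

*Proof.* Sufficiency follows from Theorem 3.5. Conversely, termination gives $M\subset\bigcup_n\sigma_n(D_n)$. Each $D_n$ is a countable union of compact sets. By Lemma 2.2, their images under $\sigma_n$ are $\tau$-compact, and $A_n$ is one-to-one on them. In (D), we intersect these images with the balls $\{x\mid\|x\|_\infty\le k\}$, which are weakly compact in $L_1$ and hence $\tau$-closed. □

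Identifiable sets can be very large in the norm topology, even when a single moment identifies them.

LEMMA 4.4. *Let $K\subset C_0$ be nonempty and $\tau$-compact, and let $\delta>0$. There is an identifiable set $M$ such that every point of $K$ is within $\delta$ of $M$ in the norm of $Z$.*

*Proof.* Since $K$ is compact and metrizable, there is a $\tau$-continuous map $\gamma$ from the Cantor set $\Delta$ onto $K$. Choose $e\in C_0$ with $\langle a_1,e\rangle=1$, and put $\eta:=\delta/\|e\|_Z$ and $g:=\langle a_1,\gamma(\cdot)\rangle$.

Partition $\Delta$ into finitely many nonempty clopen sets $\Delta_j$ on which $g$ oscillates by at most $\eta/2$. Embed each $\Delta_j$ in a subinterval of $[\max_{\Delta_j}g,\ \max_{\Delta_j}g+\eta/2]$, choosing these subintervals disjoint. This gives a continuous one-to-one map $\theta:\Delta\to\mathbb R$ with $0\le\theta-g\le\eta$. The set

$$M:=\{\gamma(\omega)+(\theta(\omega)-g(\omega))e\mid\omega\in\Delta\}$$

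is a $\tau$-compact subset of $C_0$ on which $A_1$ is one-to-one, and it approximates $K$ as required. □

The next result corresponds to Theorem 4.7 in [4], with the topology of the moments in place of the weak topology.

THEOREM 4.5. *In setting* (U), *the following are equivalent.*

(i) *The estimates of some admissible function converge in norm on a dense subset of $X$.*

(ii) *The estimates of some Lipschitz admissible function terminate on a dense subset of $X$.*

(iii) *Some $\tau$-compact subset of $X$ has dense linear span.*

*Proof.* Clearly (ii) implies (i). If (i) holds, then $\bigcup_n\sigma_n(\mathbb R^n)$ is dense, and by Lemma 2.2 it is a union of $\tau$-compact sets $K_1,K_2,\ldots$. Choose $\epsilon_j>0$ with $|A_jx|\le1/j$ on $\epsilon_jK_j$. Then $\{0\}\cup\bigcup_j\epsilon_jK_j$ is $\tau$-compact, which gives (iii).

The span of a $\tau$-compact set is a countable union of $\tau$-compact sets. If (iii) holds, apply Lemma 4.4 to each of these with $\delta=1,\frac12,\frac13,\ldots$. This produces countably many identifiable sets with dense union, and (ii) follows from Theorem 4.3. □

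*Example.* Let $X$ be the dual of a separable Banach space, and let $(a_i)$ be a linearly independent, densely spanning sequence in that space. The unit ball of $X$ is $\tau$-compact, so (ii) holds. This covers $L_\infty[0,1]$, $l_\infty$, and the measures on $[0,1]$ with the total variation norm, none of which is WCG.

We can now answer the question of the introduction.

THEOREM 4.6. *In setting* (D), *there is a Lipschitz admissible function whose estimates are bounded densities and*

(i) *converge to $\bar x$ in $L_1$ for every $\bar x\in C$;*

(ii) *converge in $L_p$ whenever $\bar x\in C\cap L_p$ and $p\in(1,\infty)$ is rational;*

(iii) *converge in $L_\infty$ whenever $\bar x\in C$ is continuous;*

(iv) *terminate on a $\|\cdot\|_\infty$-dense subset of $C_0$.*

*The subset in* (iv) *may be required to contain any given countable union of identifiable sets.*

*Proof.* Let $E_0$ be a countable, uniformly dense subset of $E$. As convex sets, list all the balls $\{x\mid\|x-q\|_p\le1/k\}$, where $q\in E_0$, $k\in\mathbb N$, and $p\ge1$ is rational or infinite. They are $\tau$-closed: for $p=1$ because $|\cdot|_E=\|\cdot\|_1$, and for $p>1$ by weak compactness in $L_1$.

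As identifiable sets, list the given ones, together with those obtained from Lemma 4.4 for the weakly compact sets $\{x\mid1/k\le x\le k\}$ and $\delta=1/k$. Their union is $\|\cdot\|_\infty$-dense in $C_0$.

To check (3.6), let $x\in C$ lie in finitely many listed sets. If $x$ is bounded, there is nothing to prove. Otherwise these sets are all balls with $p<\infty$. Since $|\min\{x,k\}-q|\le|x-q|$ when $k\ge\|q\|_\infty$, the truncations of $x$ eventually lie in the same balls, and they converge to $x$ in $\tau$.

Finally, $E_0$ is dense in $L_p$ for $p<\infty$ and uniformly dense in the continuous functions. Theorem 3.5 now gives all the assertions. □

*Example.* Take power moments on $[0,1]$. The step functions with at most $k$ jumps, values in $[0,k]$, and integral at least $1/k$ form a compact subset of $L_1$. The difference of two of them changes sign at most $2k$ times, so it vanishes if it is orthogonal to all polynomials of degree at most $2k$. These sets are therefore identifiable. So the function of Theorem 4.6 can also be made to recover every step density exactly from finitely many moments, wherever its jumps lie.

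## 5. Limits to uniform convergence

The dense sets just obtained cannot be large in the sense of category.

THEOREM 5.1. *Suppose $Z$ is not separable and its closed unit ball is $\tau$-closed in $X$, as is the case in* (D). *For any admissible function, the set of $x\in C_0$ whose estimates converge to $x$ in $Z$ is meagre in $Z$.*

*Proof.* Let $\Omega$ be the interior of $C_0$ in $Z$; the set $C_0\setminus\Omega$ is nowhere dense. By Lemma 2.2, the sets

$$F_{n,k}:=\{x\in\Omega\mid\|\sigma_n(A_nx)-x\|_Z\le1/k\}$$

are closed in $\Omega$, so their boundaries in $\Omega$ are nowhere dense.

Suppose $x\in\Omega$ lies on none of these boundaries and its estimates converge to it in $Z$. For each $k$, it is then interior to some $F_{n,k}$. That set contains points $x'$ arbitrarily close to $x$ with $A_nx'\in\mathbb Q^n$. Hence $x$ lies in the closure of the countable set $Z\cap\bigcup_n\sigma_n(D_n\cap\mathbb Q^n)$. This closure is separable, and so nowhere dense in $Z$. □

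*Note.* Exact data are essential for convergence on a dense subset of a nonseparable space. A method that receives only finitely many rational numbers has countably many possible outputs.

For strongly rotund functions, the conclusion can be strengthened.

THEOREM 5.2. *In setting* (D), *let $f:L_1\to(-\infty,+\infty]$ be strongly rotund. Consider those $\bar x\in C_0$ for which $(P_n)$ has finite value for all large $n$ and its solutions converge to $\bar x$ in $L_\infty$. They form a nowhere dense subset of $L_\infty$.*

*Proof.* Suppose this set is dense in an open ball $B$ of $L_\infty$, with centre $x_0$ and radius $2r$. Then the set $\Sigma$ of all points of $B$ that solve some problem $(P_n)$ with finite value is dense in $B$. We may take $f=+\infty$ off the positive cone.

The closure of the convex set $A_n(\operatorname{dom}f)$ contains the open set $A_nB$, so $A_n(\operatorname{dom}f)$ itself contains $A_nB$. The convex value function $V_n(t):=\min\{f(x)\mid A_nx=t\}$ is therefore finite and continuous on $A_nB$.

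Let $t_k\to t$ in $A_nB$, with corresponding solutions $z_k$ and $z$. Then $f(z_k)\to f(z)$. Weak compactness of the level sets and uniqueness give $z_k\to z$ weakly, and the Kadec property gives $\|z_k-z\|_1\to0$. The solution maps are thus $L_1$-continuous on the $\sigma$-compact sets $A_nB$. Hence $\Sigma$ is covered by norm-compact subsets $K_1,K_2,\ldots$ of $L_1$.

Let $\mathcal M$ be the complete metric space of measurable sets modulo null sets, with distance $\mu(T\triangle T')$. Let $\mathcal M_k$ consist of those $T$ for which some $z\in K_k$ satisfies

$$\|z-x_0-r1_T\|_\infty\le r/3.$$

Since $\Sigma$ is dense in $B$, these families cover $\mathcal M$. If $T,T'\in\mathcal M_k$ correspond to $z,z'$, then $|z-z'|\ge r/3$ almost everywhere on $T\triangle T'$. Thus $\mu(T\triangle T')\le3\|z-z'\|_1/r$, and each $\mathcal M_k$ is totally bounded.

By the Baire category theorem, some ball in $\mathcal M$, with centre $T_0$ say, is totally bounded. But $\mu$ has no atoms. So there are a set $U$ of arbitrarily small positive measure and subsets $U_1,U_2,\ldots$ of it with $\mu(U_i\triangle U_j)=\mu(U)/2$ for $i\ne j$. The sets $T_0\triangle U_j$ give a contradiction. □

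The theorem applies in particular to the Boltzmann–Shannon functional $H(x):=\int x\log x\,d\mu$, taken to be $+\infty$ off the positive cone. Our last result shows that an arbitrarily small perturbation of $H$ reverses the conclusion, while keeping every part of strong rotundity except the Kadec property.

THEOREM 5.3. *In setting* (D), *let $\epsilon>0$. There is a convex function $f$ on $L_1$ with $\operatorname{dom}f=\operatorname{dom}H$, strictly convex on this domain and with weakly compact level sets, such that*

$$|f(x)-H(x)|\le\epsilon\|x\|_1\quad\text{for } x\in\operatorname{dom}H,$$

*and whose estimates terminate on a $\|\cdot\|_\infty$-dense subset of $C_0$.*

*Proof.* Put $\eta:=\epsilon/2$. Let $(y_k)$ list the elements of a countable, uniformly dense subset of $E$, each infinitely often, and put

$$\ell_k(x):=\langle y_k,x\rangle-\int e^{y_k-1}\,d\mu.$$

The conjugate of $H$ on $L_\infty$ is $y\mapsto\int e^{y-1}d\mu$ (see [4, §3]). Every $y\in L_\infty$ is a bounded almost everywhere limit of functions from the list, so $H=\sup_k\ell_k$.

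Since $\mu$ has no atoms, there is an orthonormal sequence $(r_k)$ of functions with values $\pm1$. Choose $b_k\in E$ with $|b_k|\le1$ and $\|b_k-r_k\|_1\to0$. Both sequences tend weak-star to zero in $L_\infty$, and $\langle b_k,r_k\rangle\to1$. Define

$$F(x):=\sup_k\{\ell_k(x)+\eta\langle b_k,x\rangle\}.$$

This function is convex and weakly lower semicontinuous. Because each $\ell_k$ recurs infinitely often, $H\le F\le H+\eta\|\cdot\|_1$. The terms of the supremum have upper limit at most $H(x)$, so the supremum is attained whenever $F(x)>H(x)$.

The set

$$\Omega:=\{x\in L_\infty\mid\operatorname{ess\,inf}x>0,\ F(x)>H(x)\}$$

is open in $L_\infty$, since $H$ is continuous on the interior of the positive cone. We claim that it is dense in $C_0$. Let $x$ be bounded with $x\ge m>0$, and let $0<\delta<\frac m2\min\{1,\eta\}$. Taylor's theorem gives

$$\limsup_kH(x+\delta r_k)\le H(x)+\delta^2/m<H(x)+\eta\delta/2.$$

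Choose a listed function $\ell$ with $\ell(x)>H(x)-\eta\delta/2$. Along the indices with $\ell_k=\ell$,

$$\liminf F(x+\delta r_k)\ge\ell(x)+\eta\delta>H(x)+\eta\delta/2.$$

So $x+\delta r_k\in\Omega$ for some $k$, which proves the claim.

Let $g$ be the function of Theorem 4.6, scaled and shifted so that $g(0)=0$ and its Lipschitz constant is at most $\eta$. Put $f:=F+g$. This function has the stated domain and bound. It is strictly convex on its domain, because every nondegenerate open segment there lies in $C$. Its level sets are weakly closed subsets of those of $H-\eta\langle1,\cdot\rangle$, which are weakly compact by the note after Theorem 3.8 in [4].

The points of $\Omega$ at which the estimates of $g$ terminate are dense in $C_0$. Let $\bar x$ be such a point. For large $n$, it minimizes $g$ over the feasible set of $(P_n)$. Moreover, $F$ has an affine minorant with slope in $E$ that agrees with $F$ at $\bar x$. For large $n$ this minorant is constant on the feasible set, so $\bar x$ minimizes $F$ there as well. Hence $\bar x$ is the unique solution of $(P_n)$ for all large $n$. □
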